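\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,dsfont,cite}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\kl}{kl}
\newcommand{\E}{\mathds{E}}
\newcommand{\one}{\mathds{1}}

\title{\LARGE \bf Optimal Experimentation for Risk-Averse\\ Explore-Then-Commit Finite-Time Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many experiments are needed to find, among $K$ arms, an arm whose probability of collecting the largest reward in $M$ exploitations is within $\Delta$ of the best. Yekkehkhany, Arian, Hajiesmaili and Nagi showed that about $2M\Delta^{-2}\ln(2K/\epsilon)$ experiments per arm give failure probability at most $\epsilon$. When the arms do not tie, we reduce this to $2M\min\{1,\kappa_M+\Delta\}\Delta^{-2}\ln(24/\epsilon)$, where $\kappa_M=M(2^{1/M}-1)$ decreases from $1$ to $\ln 2$. We also prove that no algorithm has a smaller leading constant. The minimax number of experiments is therefore $(2+o(1))M\kappa_M\Delta^{-2}\ln(1/\epsilon)$ as $\Delta,\epsilon\to0$, uniformly in $K$ and $M$. For fixed small $\epsilon$, we find the exact limiting constant as well. The main tool is a concentration inequality for U-statistics that improves Hoeffding's exponent. We derive it by the entropy method from a recent theorem of Lebedev on hypergraph degrees.
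\end{abstract}

\section{Introduction}
\label{introduction}
In a multi-armed bandit (MAB) problem, a player learns about several actions, called arms, by sampling their random rewards. In applications such as choosing a treatment or making a single investment, the player experiments first and then uses one arm only a few times. The mean reward can be a poor guide to such a decision. Yekkehkhany et al.~\cite{source} proposed selecting instead the arm that has the best chance of outperforming all others over $M$ exploitations.

Their algorithms for one-time and finite-time exploitation, OTE-MAB and FTE-MAB, estimate these winning probabilities from $N$ experiments on each of the $K$ arms. Their main theorem states that if
\begin{equation}
\left\lfloor \frac NM\right\rfloor\ge \frac{2}{\Delta^2}\ln\frac{2K}{\epsilon},
\label{old}
\end{equation}
then, with probability at least $1-\epsilon$, the selected arm has a winning probability within $\Delta$ of the largest.

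There are two sources of loss in \eqref{old}. The union bound treats all arms as serious competitors, although the winning probabilities sum to one in the absence of ties. Moreover, the algorithm uses all $\binom NM$ subsets of the experiments, but the analysis credits it with only $\lfloor N/M\rfloor$ disjoint ones. We remove both losses and show that the resulting bound is asymptotically optimal.

\textbf{Contributions:}
Let $\kappa_M=M(2^{1/M}-1)$. Under the hypotheses of \cite{source}, we prove that
\begin{equation}
N\ge \frac{2M\min\{1,\kappa_M+\Delta\}}{\Delta^2}\ln\frac{2L}{\epsilon}
\label{new}
\end{equation}
experiments suffice, where $L\le K-1$ always and $L\le12$ when there are no ties. This improves \eqref{old} for all parameter values, and it lowers the leading constant for every $M\ge2$. A lower bound for all algorithms, with $\kappa_M-\Delta$ in place of $\kappa_M+\Delta$, shows that $\kappa_M$ is the right constant. For fixed small $\epsilon$ and $\Delta\to0$, the minimax number of experiments is asymptotic to $M\kappa_Mz_\epsilon^2/\Delta^2$, where $z_\epsilon$ is the upper normal quantile. Finally, adaptive sampling can reduce the worst-case total number of pulls by at most a constant factor.

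\textbf{Organization of the Paper:}
Section~\ref{related} reviews earlier results, including those used in our proofs. Section~\ref{problem} gives the model and the example that turns out to be hardest. Section~\ref{main} contains the upper and lower bounds, and Section~\ref{numerics} compares them numerically. Section~\ref{conclusion} lists open questions. The longer proofs are in the Appendix.

\section{Related Work}
\label{related}
Risk in bandits is often measured by mean-variance \cite{sani} or by conditional value at risk \cite{galichet}. The criterion, regret and algorithms studied here are those of \cite{source}. The follow-up paper \cite{cost} adds a cost of experimentation. For the mean-reward criterion, Even-Dar et al.~\cite{evendar} remove the factor $\ln K$ by adaptive elimination, and Kaufmann et al.~\cite{kcg} give a change-of-measure lemma that we use for adaptive algorithms.

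For $M=1$ and no ties, the problem is known as multinomial selection. Bechhofer et al.~\cite{bem} select the most frequent winner. Miller et al.~\cite{mnr} compare all combinations of observations from independent systems, as OTE-MAB does. The error exponent of the most frequent winner is known; see Arnal et al.~\cite{arnal}. For that rule, a bound free of $K$ but with a larger constant also follows from the Dvoretzky--Kiefer--Wolfowitz inequality. Our main contribution is thus the case $M\ge2$, for which we know of no earlier determination of the optimal constant.

The estimates in FTE-MAB are U-statistics, and \eqref{old} corresponds to Hoeffding's inequality for them \cite{hoeffding}. The floor in that inequality can be removed \cite{finner,wgr}, even for finite populations \cite{ai}, but this leaves the leading constant unchanged. The Bernstein inequalities of Arcones \cite{arcones} and Maurer \cite{maurer} use the variance of the first projection of the kernel. They need a separate bound on that variance, and their correction terms grow with $M$ relative to the main term. Our Proposition~\ref{ustat} is distribution-free and uniform in $M$.

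The variance bound we need comes from extremal combinatorics. Ahlswede and Katona \cite{ak} maximized the sum of squared degrees of a graph with a given number of edges, and Lebedev \cite{lebedev} recently did so for large uniform hypergraphs. Closely related bounds on the expected positive part of an i.i.d.\ sum are stated by Li and Prokhorov \cite{lp}. Reference \cite{lebedev} is a preprint with a computer-assisted proof, and it reports a formalization in Lean. We use its theorem as a cited result, and only to obtain the constant $\kappa_M$ in the upper bounds for $M\ge3$. Remark~\ref{dependence} states what holds without it.

\section{Problem Statement}
\label{problem}
There are $K\ge2$ arms, whose reward vector $(R_1,\dots,R_K)$ has an unknown distribution. Let $(R_1^M,\dots,R_K^M)$ be the sum of $M$ independent copies of this vector. Arm $k$ \emph{wins} on the event
\[
W_k=\{R_k^M\ge R_j^M\text{ for all }j\}.
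\]
Write $p_k=P(W_k)$, let $k^*$ maximize $p_k$, and put $p=p_{k^*}$. The player observes $N$ independent reward vectors $\boldsymbol r_i=(r_{1,i},\dots,r_{K,i})$ and then selects an arm $\hat k$.

\begin{definition}
Following \cite{source}, the finite-time exploitation regret at tolerance $0<\Delta<1$ is
\[
r_M(\Delta)=P\left(p-p_{\hat k}\ge\Delta\right).
\]
\end{definition}

The parameters $\Delta$ and $\epsilon$ are called $\Delta p$ and $\epsilon_r$ in \cite{source}. We call arm $k$ \emph{bad} if $p_k\le p-\Delta$.

Let $\tau=\sum_kp_k\in[1,K]$ be the expected number of winners. An instance is \emph{tie-free} if $\tau=1$. This holds, for example, when the arms are independent and have densities. Throughout,
\begin{equation}
\begin{gathered}
L=\min\{K-1,12\tau\},\qquad n=N/M,\\
\kappa_M=M(2^{1/M}-1),\qquad \gamma=\min\{1,\kappa_M+\Delta\}.
\end{gathered}
\label{notation}
\end{equation}
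The sequence $\kappa_M$ decreases from $\kappa_1=1$ to $\ln2$.

\subsection{Illustrative Example}
The following instance shows where $\kappa_M$ comes from.

\begin{example}
\label{jackpot}
Let $\xi_1,\dots,\xi_K$ be uniform on $[0,1]$, and let $B$ be Bernoulli with $P(B=0)=q$, all independent. Set
\[
R_1=2+\xi_1,\quad R_2=4MB+\xi_2,\quad R_k=\xi_k\ \ (k\ge3).
\]
\end{example}

Arm 2 wins exactly when it pays its jackpot at least once, and otherwise arm 1 wins. Hence $p_1=q^M$ and $p_2=1-q^M$. Suppose $q^M=1/2$. The estimate of $p_1-p_2$ from $n$ disjoint blocks of experiments has variance $1/n$. The estimate $2\hat q^M-1$, where $\hat q$ is the observed frequency of $B=0$, has asymptotic variance
\[
\frac{4M^2q^{2M-2}\,q(1-q)}{N}=\frac{\kappa_M}{n}.
\]
We will show that, to leading order, no tie-free instance needs more experiments than this one.

\section{Optimal Number of Experiments for One/Finite-Time Exploitation}
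\label{main}
We treat $M=1$ in Subsection~\ref{ote}, general $M$ in Subsection~\ref{fte}, and lower bounds in Subsection~\ref{lower}. We begin with the estimators of \cite{source} and a reduction that applies to every $M$.

For an $M$-subset $S$ of $\{1,\dots,N\}$, let $r_k(S)=\sum_{i\in S}r_{k,i}$. For possibly dependent arms, the estimator is
\begin{equation}
\hat p_k=\binom NM^{-1}\sum_S\one\{r_k(S)\ge r_j(S)\ \forall j\}.
\label{dep}
\end{equation}
For independent arms, it is
\begin{equation}
\hat p_k=\binom NM^{-K}\!\!\sum_{S_1,\dots,S_K}\!\!\one\{r_k(S_k)\ge r_j(S_j)\ \forall j\}.
\label{ind}
\end{equation}
Algorithm~\ref{algo} differs from that of \cite{source} only in its choice of $N$. Any upper bound on $L$ may be used in that choice.

\begin{algorithm}[t]
\caption{OTE/FTE-MAB \cite{source} with fewer experiments}
\label{algo}
\begin{algorithmic}
\STATE \textbf{Input} $M\ge1$ and $0<\epsilon,\Delta<1$
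\STATE Choose $N$ satisfying \eqref{new}
\STATE \textbf{Experimentation:} observe $\boldsymbol r_1,\dots,\boldsymbol r_N$
\STATE Compute $\hat p_k$ by \eqref{ind} for independent arms, else by \eqref{dep}
\STATE \textbf{Exploitation:} play an arm $\hat k\in\argmax_k\hat p_k$
\end{algorithmic}
\end{algorithm}

For a bounded symmetric function $h$ of $M$ reward vectors, define
\[
U(h)=\binom NM^{-1}\sum_Sh(\boldsymbol r_S),\qquad
\beta(h)=\inf_{\lambda\ge0}\E e^{\lambda U(h)}.
\]
For a set $G$ of arms, let $W_G=\bigcup_{k\in G}W_k$ and $h_G=\one_{W_G}-\one_{W_{k^*}}$. The \emph{weight} of $G$ is $\sum_{k\in G}p_k$, which is at least $P(W_G)$.

\begin{lemma}
\label{reduction}
For either estimator, $P(\hat k\in G)\le\beta(h_G)$.
\end{lemma}

\begin{proof}
With \eqref{dep}, the event $\hat k\in G$ implies $U(h_G)\ge\hat p_{\hat k}-\hat p_{k^*}\ge0$, and Markov's inequality applies.

For \eqref{ind} we use Hoeffding's averaging argument \cite{hoeffding}. Permute the observations of each arm by its own independent uniform permutation, and let $U'$ be $U$ computed on the permuted data. Since the arms are independent, $U'(h_G)$ has the law of $U(h_G)$. The estimate \eqref{ind} equals $\E[U'(\one_{W_k})\mid\text{data}]$. Thus $\hat k\in G$ implies $\E[U'(h_G)\mid\text{data}]\ge0$. By the inequalities of Markov and Jensen, this has probability at most $\E e^{\lambda U'(h_G)}$ for every $\lambda\ge0$.
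\end{proof}

\subsection{The OTE-MAB Algorithm}
\label{ote}

\begin{theorem}
\label{thm1}
Let $M=1$ and $0<\epsilon,\Delta<1$. OTE-MAB has $r_1(\Delta)\le\epsilon$ whenever $N\ge2\Delta^{-2}\ln(2L/\epsilon)$. On tie-free instances, $N\ge2\Delta^{-2}\ln(24/\epsilon)$ suffices for any number of arms.
\end{theorem}

The proof merges bad arms into pools before taking a union bound. Many pools are needed only when they are light, and light pools are less likely to be selected. We state this step for general $M$.

\begin{lemma}
\label{pooling}
Let $x=n\Delta^2/(2\gamma)$. Suppose that for every $0<c<p$, each set $G$ of weight at most $c$ satisfies
\begin{equation}
P(\hat k\in G)\le e^{-n(\sqrt p-\sqrt c)^2},
\label{light}
\end{equation}
and that each set $G$ of weight at most $p-\Delta$ satisfies
\begin{equation}
P(\hat k\in G)\le\min\{e^{-n\Delta^2/2},\,2e^{-x}\}.
\label{heavy}
\end{equation}
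Then $r_M(\Delta)\le2Le^{-x}$.
\end{lemma}

\begin{proof}
Put $b=p-\Delta$. We may assume $b\ge0$, since otherwise no arm is bad. Applying \eqref{heavy} to single bad arms gives $r_M(\Delta)\le2(K-1)e^{-x}$. It remains to prove $r_M(\Delta)\le24\tau e^{-x}$, and for this we may assume $x>\ln24>2$.

Take a capacity $c>0$ with $b\le c<p$. Start with each bad arm in its own pool, and merge two pools whenever their total weight is at most $c$. At the end, any two pools have total weight above $c$. Averaging over pairs shows that there are at most $2\tau/c$ pools, and this also holds if there is only one.

\emph{Case 1: $b\ge1/6$.} Take $c=b$. There are at most $12\tau$ pools, and by \eqref{heavy} each is selected with probability at most $2e^{-x}$.

\emph{Case 2: $1/12\le b<1/6$.} Take $c=b$. There are at most $24\tau$ pools, so it suffices to bound the probability of each by $e^{-x}$. If $\gamma=1$, this is \eqref{heavy}. Otherwise $\gamma=\kappa_M+\Delta\ge2b+\Delta=p+b$. Then
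\[
(\sqrt p-\sqrt b)^2=\frac{\Delta^2}{(\sqrt p+\sqrt b)^2}\ge\frac{\Delta^2}{2(p+b)}\ge\frac{\Delta^2}{2\gamma},
\]
and \eqref{light} gives the bound.

\emph{Case 3: $b<1/12$.} Take $c=\max\{b,p/12\}$ and $y=(12c)^{-1/2}\ge1$. There are at most $24\tau y^2$ pools. By \eqref{light}, each is selected with probability at most $e^{-\rho x}$, where $\rho=2\gamma(\sqrt p-\sqrt c)^2/\Delta^2$.

We claim that $\rho\ge y$. Since $\kappa_M+\Delta>p+1/4\ge\sqrt p$, we have $\gamma\ge\sqrt p$. If $c=p/12$, then $\Delta\le p$ and $2(1-12^{-1/2})^2>1$ give $\rho\ge\gamma/p\ge p^{-1/2}=y$. If $c=b$, then $t=\sqrt{p/c}$ lies in $[1,4]$, and
\[
\rho=\frac{2\gamma}{(\sqrt p+\sqrt c)^2}\ge\frac{2t}{(1+t)^2\sqrt c}\ge\frac{8}{25\sqrt c}\ge y.
\]
Finally, $y^2\le e^{2(y-1)}\le e^{x(y-1)}$, so the regret is at most $24\tau y^2e^{-yx}\le24\tau e^{-x}$.
\end{proof}

\textit{Proof of Theorem~\ref{thm1}:}
Here $n=N$ and $\gamma=1$. By independence, the following holds with equality:
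\begin{equation}
\E e^{\lambda U(h)}\le\big(\E e^{\lambda h/n}\big)^n.
\label{product}
\end{equation}
If $G$ has weight at most $p-\Delta$, then $\E h_G\le-\Delta$ and $|h_G|\le1$. Hoeffding's lemma gives $\E e^{\Delta h_G}\le e^{-\Delta^2/2}$. By \eqref{product}, $\beta(h_G)\le e^{-n\Delta^2/2}$.

Next, let $G$ have weight at most $c$, where $0<c<p$. Since $e^s+e^{-s}\ge2$, we have pointwise
\[
e^{sh_G}\le1+(e^s-1)\one_{W_G}+(e^{-s}-1)\one_{W_{k^*}}.
\]
Taking $e^s=\sqrt{p/c}$ gives $\E e^{sh_G}\le1-(\sqrt p-\sqrt c)^2$. By \eqref{product}, $\beta(h_G)\le e^{-n(\sqrt p-\sqrt c)^2}$. Lemma~\ref{reduction} now yields \eqref{light} and \eqref{heavy}, and Lemma~\ref{pooling} finishes the proof. \hfill$\blacksquare$

\begin{remark}
Some dependence on ties is unavoidable. For $M=1$ and independent Bernoulli arms with means $\mu_k$, we have $p_k=\mu_k+\prod_j(1-\mu_j)$. The task is then to select the largest mean by uniform sampling, for which Fano's inequality requires order $\Delta^{-2}\ln K$ observations per arm.
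\end{remark}

\subsection{The FTE-MAB Algorithm}
\label{fte}
For $M\ge2$, the overlap between subsets of experiments improves the exponent itself. The next theorem is our main upper bound.

\begin{theorem}
\label{thm2}
For every reward distribution, all $N\ge M\ge1$ and all $0<\Delta<1$, FTE-MAB satisfies
\[
r_M(\Delta)\le2L\exp\left(-\frac{N\Delta^2}{2M\min\{1,\kappa_M+\Delta\}}\right).
\]
In particular, $r_M(\Delta)\le\epsilon$ whenever \eqref{new} holds.
\end{theorem}

The additional ingredient is the following inequality, which holds for i.i.d.\ observations in any measurable space.

\begin{proposition}
\label{ustat}
Let $N\ge M$ and $0<\Delta<1$. If $h$ is symmetric, $|h|\le1$ and $\E h\le-\Delta$, then
\[
P(U(h)\ge0)\le\beta(h)\le2e^{-n\Delta^2/(2\gamma)}.
\]
\end{proposition}

Both results are proved in the Appendix. The idea is to view the values $h(\boldsymbol r_S)$ as edge weights of a hypergraph whose vertices are the experiments. Deleting an experiment changes $U(h)$ in proportion to the centered degree of that vertex. A bound on the degree variance therefore controls the sum of squared changes on every data set, which is what the entropy method requires.

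\begin{corollary}
If the two largest winning probabilities differ by at least $\Delta$ and \eqref{new} holds, then $P(\hat k\ne k^*)\le\epsilon$.
\end{corollary}

\subsection{Optimality}
\label{lower}
Let $N^*$ be the least $N$ for which some algorithm, possibly randomized, has $r_M(\Delta)\le\epsilon$ on all tie-free instances with $K$ arms. The statements about $N^*$ below hold whether or not the instances are restricted to independent arms. The three theorems of this subsection are proved in the Appendix.

\begin{theorem}
\label{thm3}
For $K\ge2$, $M\ge1$, $0<\Delta<\kappa_M$ and $0<\epsilon<1/2$,
\[
N^*\ge\frac{M(\kappa_M-\Delta)}{\Delta^2}\left(\sqrt{1+2\ln\tfrac1{2\epsilon}}-1\right)^2.
\]
\end{theorem}

Since $\kappa_M\ge\ln2$ and $L\le12$, Theorems~\ref{thm2} and~\ref{thm3} match.

\begin{corollary}
\label{minimax}
As $\Delta\to0$ and $\epsilon\to0$ at arbitrary rates,
\[
N^*=(2+o(1))\,\frac{M^2(2^{1/M}-1)}{\Delta^2}\ln\frac1\epsilon,
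\]
uniformly in $K\ge2$ and $M\ge1$. FTE-MAB attains this value.
\end{corollary}

The constant can also be found without letting $\epsilon$ tend to zero. Let $Q$ be the standard normal tail function, and define $z_\epsilon$ by $Q(z_\epsilon)=\epsilon$.

\begin{theorem}
\label{thm4}
Fix $K$, $M$ and $0<\epsilon<1/2$. If $K=2$, or if $z_\epsilon^2\ge4\ln2/(3\kappa_M-2)$, then
\[
\lim_{\Delta\to0}\Delta^2N^*=M\kappa_Mz_\epsilon^2,
\]
and FTE-MAB attains this limit.
\end{theorem}

The condition on $z_\epsilon$ holds for $\epsilon\le0.04$ when $M=1$, for $\epsilon\le0.008$ when $M=2$, and for $\epsilon\le10^{-9}$ for every $M$.

FTE-MAB makes $KN$ pulls in total. The last theorem shows that this order cannot be improved by sampling adaptively.

\begin{theorem}
\label{thm5}
Let $K\ge4$, $0<\Delta\le1/9$ and $0<\epsilon<1/2$. Suppose an algorithm pulls arms sequentially, stops almost surely, and has $r_M(\Delta)\le\epsilon$ on all tie-free instances with independent arms. On some such instance, its expected total number of pulls is at least
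\[
\frac{(K-2)M}{100\,\Delta^2}\ln\frac1{2.4\epsilon}.
\]
\end{theorem}

\section{Numerical Results}
\label{numerics}
Table~\ref{table} evaluates the bounds for tie-free instances; no simulation is involved. For $M=10$, Theorem~\ref{thm2} saves about $42\%$ of the experiments required by \eqref{old}. The finite-sample upper and lower bounds still differ by a factor of about two, because their lower-order terms decay slowly with $\epsilon$. The last column is the exact minimax value in the limit $\Delta\to0$.

\begin{table}[t]
\caption{Values of $N\Delta^2/M$ for $K=1000$ and $\epsilon=10^{-6}$. The three bounds are evaluated at $\Delta=0.01$.}
\label{table}
\centering
\begin{tabular}{c|c|c|c|c|c}
$M$ & $\kappa_M$ & Eq.~\eqref{old} & Thm.~\ref{thm2} & Thm.~\ref{thm3} & Thm.~\ref{thm4}\\
 & & (upper) & (upper) & (lower) & (limit)\\ \hline
1 & 1.000 & 42.8 & 34.0 & 17.6 & 22.6\\
2 & 0.828 & 42.8 & 28.5 & 14.6 & 18.7\\
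5 & 0.743 & 42.8 & 25.6 & 13.1 & 16.8\\
10 & 0.718 & 42.8 & 24.7 & 12.6 & 16.2
\end{tabular}
\end{table}

\section{Conclusion and Future Work}
\label{conclusion}
For small tolerance and small regret, we have determined the number of experiments that finite-time exploitation requires, including its leading constant. Without ties, this number does not grow with the number of arms, and a safe arm facing a rare jackpot is asymptotically the hardest instance. Three questions remain open: the exact error exponent for fixed $\Delta$ and $M\ge2$, the limit in Theorem~\ref{thm4} for $K\ge3$ and larger $\epsilon$, and the best constant for the total number of adaptive pulls.

\appendix
We write $\kappa=\kappa_M$ throughout.

\subsection{The Variance of the Degrees}
We use the following asymptotic form of \cite[Theorem~1.1]{lebedev}. The two extremal values are evaluated in the proof of Corollary~1.2 of that paper, and the case $M=2$ is due to \cite{ak}.

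\emph{Fix $M\ge2$. Let $\mathcal F$ consist of $a\binom VM$ of the $M$-subsets of a set of $V$ vertices, and let vertex $v$ lie in $a_v\binom{V-1}{M-1}$ of them. Then, as $V\to\infty$ and uniformly in $\mathcal F$,}
\begin{multline}
\frac1V\sum_va_v^2\le\max\big\{a^{2-1/M},\\ (1-a)^{2-1/M}+2a-1\big\}+o(1).
\label{leb}
\end{multline}

We need a version for weighted hypergraphs of any size, with no error term.

\begin{lemma}
\label{degree}
Let $N\ge M$, and assign a number $h(S)\in[-1,1]$ to each $M$-subset $S$ of $\{1,\dots,N\}$. Let $z$ be the average of $h$, and let $d_i$ be its average over the sets containing $i$. Then
\[
\frac MN\sum_{i=1}^N(d_i-z)^2\le\kappa+0.4|z|.
\]
\end{lemma}

\begin{proof}
For $M=1$ the left side is at most $1=\kappa$, so let $M\ge2$. Put $\alpha=1/M$ and
\[
w(z)=M\big[2^\alpha(1+z)^{2-\alpha}-(1+z)^2\big].
\]

\emph{Step 1: $w(z)\le\kappa+0.4|z|$ on $[-1,1]$.} We have $w(0)=\kappa$ and
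\[
w'(z)=M(1+z)\big[(2-\alpha)2^\alpha(1+z)^{-\alpha}-2\big].
\]
The function $(2-\alpha)2^\alpha$ is log-concave in $\alpha$ and equals $2$ at $\alpha=0$ and $\alpha=1$, so it is at least $2$ in between. Hence $w$ increases on $[-1,0]$, and $w\le\kappa$ there.

On $[0,1]$, the function $w$ is concave, because $w''/M\le(2-\alpha)(1-\alpha)2^\alpha-2\le0$. The trapezoid bound for $\int_0^\alpha2^v\,dv$ gives $2\kappa\le(1+2^\alpha)\ln2$. Therefore
\[
w'(0)=2\kappa-2^\alpha\le2\ln2-1<0.4,
\]
which completes Step 1.

\emph{Step 2: sampling with replacement.} Let $u_i=d_i-z$ and $\sigma^2=N^{-1}\sum_iu_i^2$. Note that $\sum_iu_i=0$ and $|u_i|\le2$. For a uniform $M$-subset $S$, put $Y=\sum_{i\in S}u_i$. Then
\[
\E[h(S)Y]=\frac MN\sum_iu_id_i=M\sigma^2.
\]
Let $Y'$ be the sum of $M$ draws from $u_1,\dots,u_N$ with replacement. By \cite[Theorem~4]{hoeffding}, $\E f(Y)\le\E f(Y')$ for every continuous convex $f$. So for every real $c$,
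\begin{equation}
M\sigma^2\le\E|Y-c|+cz\le\E|Y'-c|+cz.
\label{convex}
\end{equation}

\emph{Step 3: a large unweighted hypergraph.} Let $V\to\infty$ through multiples of $N$. Label $V$ vertices with the numbers $u_i$, using each index $V/N$ times. Let $Y_V$ be the label sum of a uniform $M$-subset of these vertices. The laws of $Y_V$ and $Y'$ are within $M^2/V$ in total variation.

Let $\mathcal F$ consist of the $\lfloor\frac{1+z}2\binom VM\rfloor$ subsets with the largest label sums. Choose $c_V\in[-2M,2M]$ weakly separating those sums from the others. The function $h_V=2\cdot\one_{\mathcal F}-1$ has average $z_V\to z$. Let $\sigma_V^2$ be the variance of its vertex averages $2a_v-1$. Subtracting $a^2$ from \eqref{leb} and multiplying by $4M$ gives
\[
M\sigma_V^2\le\max\{w(z),w(-z)\}+o(1).
\]
Since $|Y_V-c_V|=h_V\cdot(Y_V-c_V)$, inequality \eqref{convex} yields
\[
\begin{aligned}
M\sigma^2&\le\E|Y_V-c_V|+c_Vz_V+o(1)\\
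&=\E[h_VY_V]+o(1)\le M\sigma\sigma_V+o(1).
\end{aligned}
\]
The last step is Cauchy--Schwarz, as $\E[h_VY_V]$ is $M$ times the covariance of the labels and the vertex averages. Letting $V\to\infty$ gives $M\sigma^2\le\max\{w(z),w(-z)\}$, and Step 1 finishes the proof.
\end{proof}

\subsection{Proofs of the Upper Bounds}
We first recall why \eqref{product} holds for all $N\ge M$; see also \cite{wgr}. Let $f_S\ge0$ depend only on the independent variables indexed by $S$. Finner's inequality \cite{finner} states that
\[
\E\prod_Sf_S^{\omega_S}\le\prod_S(\E f_S)^{\omega_S}
\]
whenever $\omega_S\ge0$ and $\sum_{S\ni i}\omega_S=1$ for each $i$. Taking $f_S=e^{\lambda h(\boldsymbol r_S)/n}$ and $\omega_S=\binom{N-1}{M-1}^{-1}$ gives \eqref{product}.

\medskip
\textit{Proof of Proposition~\ref{ustat}:}
The first inequality is Markov's. Let $x=n\Delta^2/(2\gamma)$. If $x\le\ln2$, take $\lambda=0$. If $\gamma=1$, use \eqref{product} and Hoeffding's lemma. We may thus assume $x>\ln2$ and $\gamma=\kappa+\Delta<1$. Shrinking $h$ by a positive factor does not change $\beta(h)$, so we may also assume $\E h=-\Delta$.

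Put $s=\Delta/\gamma=1-\kappa/\gamma$. Both $\Delta$ and $s$ are below $1-\ln2<0.31$, and $n\Delta s=2x$. In particular, $m=n-1$ is positive. Let $Z=U(h)$ and
\[
\psi(t)=\ln\E e^{tmZ},\qquad\Psi(t)=\psi(t)+m\Delta t.
\]
Write $\E_t$ and $\Var_t$ for the mean and variance under the law tilted by $e^{tmZ}$. Then $\psi'(t)=m\E_tZ$ and $\psi''(t)=m^2\Var_tZ$. Jensen's inequality, \eqref{product} and Hoeffding's lemma give
\begin{equation}
0\le\Psi(t)\le\frac{m^2t^2}{2n}.
\label{crude}
\end{equation}
Suppose for a contradiction that
\begin{equation}
\psi(t)>\ln2-x\quad\text{for all }t\in[0,s].
\label{contra}
\end{equation}

\emph{Step 1: the entropy inequality.} Let $d_i$ and $Z_i$ be the averages of $h(\boldsymbol r_S)$ over the sets that contain $i$ and that omit $i$, respectively. Then $nZ=d_i+mZ_i$, so
\begin{equation}
m(Z_i-Z)=Z-d_i.
\label{jack}
\end{equation}
Let $\phi(y)=e^y-y-1$. The modified logarithmic Sobolev inequality \cite[Theorem~6.6]{blm} applies to a function $Z$ of independent variables and any $Z_i$ not depending on the $i$th variable. It states that
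\begin{multline*}
\lambda\E[Ze^{\lambda Z}]-\E e^{\lambda Z}\ln\E e^{\lambda Z}\\
\le\sum_i\E\big[e^{\lambda Z}\phi(\lambda(Z_i-Z))\big].
\end{multline*}
With $\lambda=tm$ and \eqref{jack}, this becomes
\[
t\Psi'(t)-\Psi(t)\le\E_t\sum_i\phi(t(Z-d_i)).
\]
For $0<t\le s$ we have $t(Z-d_i)\le2s$. Since $\phi(y)/y^2$ is increasing, $\phi(y)\le y^2/(2(1-2s/3))$ for $y\le2s$. Applying Lemma~\ref{degree} to each data set, we obtain
\[
\left(\frac{\Psi(t)}t\right)'\le\frac{n\,(\kappa+0.4\,\E_t|Z|)}{2(1-2s/3)}.
\]
Now integrate over $(0,s]$. We have $\Psi(t)/t\to0$ as $t\to0$, and $1-2s/3=(\kappa+\Delta/3)/\gamma$. Hence
\begin{equation}
\Psi(s)\le x\,\frac{\kappa+0.4A}{\kappa+\Delta/3},\qquad A=\frac1s\int_0^s\E_t|Z|\,dt.
\label{herbst}
\end{equation}

\emph{Step 2: bounding $A$.} By convexity of $\psi$, by \eqref{contra}, and since $m\Delta s=2x-\Delta s$,
\[
\begin{aligned}
\int_0^s|\psi'|&=\psi(s)-2\min_{[0,s]}\psi\\
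&\le\psi(s)+2x-2\ln2\le\Psi(s)\le\frac{ms^2}2.
\end{aligned}
\]
So the average of $|\E_tZ|$ over $[0,s]$ is at most $s/2$. By convexity of $\Psi$ and \eqref{crude},
\[
\int_0^s\psi''=\Psi'(s)\le\frac{\Psi(2s)-\Psi(s)}s\le\frac{2m^2s}n.
\]
So the average of $\Var_tZ$ is at most $2/n$. Since $\E_t|Z|\le|\E_tZ|+\sqrt{\Var_tZ}$, it follows that $A\le s/2+\sqrt{2/n}$.

\emph{Step 3: conclusion.} We have $0.2s\le0.2\Delta/\ln2\le0.29\Delta$. The arithmetic--geometric mean inequality gives
\[
0.4\sqrt{2/n}\le0.04\Delta+\frac2{n\Delta}=0.04\Delta+\frac sx.
\]
Thus $0.4A\le\Delta/3+s/x$, and \eqref{herbst} gives $\Psi(s)\le x+s/\kappa<x+0.45$. Therefore
\[
\psi(s)=\Psi(s)-2x+\Delta s<0.55-x,
\]
which contradicts \eqref{contra}. \hfill$\blacksquare$

\medskip
\textit{Proof of Theorem~\ref{thm2}:}
Since \eqref{product} holds for every $M$, the two bounds on $\beta(h_G)$ in the proof of Theorem~\ref{thm1} remain valid with $n=N/M$. By Lemma~\ref{reduction}, they give \eqref{light} and the first bound in \eqref{heavy}. Proposition~\ref{ustat}, applied to $h_G$, gives the second bound in \eqref{heavy}. Lemma~\ref{pooling} completes the proof. \hfill$\blacksquare$

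\begin{remark}
\label{dependence}
The result of \cite{lebedev} enters only through Lemma~\ref{degree} with $M\ge3$. It is not needed for any lower bound, for any statement with $M\le2$, or for Theorem~\ref{thm2} with $\gamma$ replaced by $1$.
\end{remark}

\subsection{Proofs of Optimality}
Let $\kl$ denote the relative entropy between Bernoulli laws. For $|t|<\kappa$, define
\[
q(t)=\left(\frac{1+t}2\right)^{1/M},\qquad\theta(t)=\ln\frac{q(t)}{1-q(t)}.
\]
Put $q_0=q(0)$ and $y(t)=M(q(t)/q_0-1)$. Then $1-q_0=q_0\kappa/M$, and
\begin{equation}
\frac t{1+t}\le y(t)\le t,\qquad q_0\theta'(t)=\frac1{(1+t)(\kappa-y(t))}.
\label{ybounds}
\end{equation}
We claim that
\[
q_0\theta'(t)\le\frac1{\kappa-|t|},\qquad|y(t)|\,q_0\theta'(t)\le\frac{|t|}{\kappa-|t|}.
\]
For $t\ge0$, both follow from $0\le y\le t$. For $t=-u<0$, use $(1-u)\kappa\ge\kappa-u$ together with
\[
\frac{|y|}{\kappa+|y|}\le\frac{u}{\kappa(1-u)+u}\le\frac u\kappa.
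\]

The derivative of $\kl(q_0,q(t))$ is $(q(t)-q_0)\theta'(t)=y(t)q_0\theta'(t)/M$. Integrating the two claimed bounds, and using $\ln v\le(v-1)/\sqrt v$ for $v\ge1$, we obtain for $0<\delta<\kappa$
\begin{align}
\kl(q_0,q(\pm\delta))&\le\frac{\delta^2}{2M(\kappa-\delta)},\label{klbound}\\
\theta(\delta)-\theta(-\delta)&\le\frac{2\delta}{q_0\sqrt{\kappa(\kappa-\delta)}}.\label{thetabound}
\end{align}

\textit{Proof of Theorem~\ref{thm3}:}
Take Example~\ref{jackpot} with $q=q(\Delta)$ and with $q=q(-\Delta)$. Both instances are tie-free and have independent arms. In the first, every arm except arm 1 is bad. In the second, every arm except arm 2 is bad.

Let $P_+$, $P_-$ and $P_0$ be the laws of the $N$ jackpot indicators for $q(\Delta)$, $q(-\Delta)$ and $q_0$. All other randomness is independent of these indicators and has the same law in both instances. An algorithm with regret at most $\epsilon$ on both therefore satisfies
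\begin{equation}
2\epsilon\ge\sum_{\omega\in\{0,1\}^N}\min\{P_+(\omega),P_-(\omega)\}.
\label{testing}
\end{equation}
With $\ell_\pm=\ln(P_0/P_\pm)$, the right side equals $\E_0e^{-\max\{\ell_+,\ell_-\}}$. Jensen's inequality gives
\[
\begin{aligned}
\ln\tfrac1{2\epsilon}&\le\E_0\max\{\ell_+,\ell_-\}\\
&\le\max_\pm\E_0\ell_\pm+\tfrac12\sqrt{\Var_0(\ell_+-\ell_-)}.
\end{aligned}
\]
Let $v=\Delta\sqrt{n/(\kappa-\Delta)}$. By \eqref{klbound}, $\E_0\ell_\pm\le v^2/2$. By \eqref{thetabound},
\[
\Var_0(\ell_+-\ell_-)=Nq_0(1-q_0)(\theta(\Delta)-\theta(-\Delta))^2\le4v^2.
\]
Thus $\ln\frac1{2\epsilon}\le v^2/2+v$, and solving for $v$ proves the theorem. \hfill$\blacksquare$

\medskip
\textit{Proof of Theorem~\ref{thm4}:}
Let $\Delta\to0$ with $n\Delta^2\to\kappa t^2$, where $t>0$. The minimax regret is nonincreasing in $N$. It therefore suffices to show that its lower limit is at least $Q(t)$, and that for $t>z_\epsilon$ the worst-case regret of FTE-MAB has upper limit at most $Q(t)$.

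\emph{Lower bound.} In the two instances above, let $C$ count the experiments without a jackpot. Under $P_\pm$, the distribution function of $(C-Nq_0)/\sqrt{Nq_0(1-q_0)}$ converges uniformly to that of a normal variable with mean $\pm t$ and variance one. The likelihood ratio is monotone in $C$, so the sum in \eqref{testing} equals
\[
\min_c\,[P_+(C\le c)+P_-(C>c)].
\]
This tends to $2Q(t)$, as required.

\emph{Upper bound.} Take any sequence of tie-free instances, and put $D_k=\hat p_k-\hat p_{k^*}$. By the proof of Lemma~\ref{reduction}, $\Var D_k\le\Var U(h_{\{k\}})$ for either estimator. Expanding \eqref{product} at $\lambda=0$ gives
\begin{equation}
n\Var U(h_{\{k\}})\le\E h_{\{k\}}^2\le p+p_k.
\label{varone}
\end{equation}
Pass to a subsequence on which $k^*$ and the set of bad arms are fixed, $\sqrt n(p-p_k)\to g_k\in[0,\infty]$, and $n\Var D_k\to\sigma_k^2$. Every bad arm has $g_k\ge t\sqrt\kappa$. If $g_k=\infty$, Chebyshev's inequality gives $P(\hat k=k)\to0$.

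Let $J$ be the number of bad arms with $g_k<\infty$, and let $k$ be one of them. The winning probabilities sum to one, so $(J+1)p\le1+o(1)$, and \eqref{varone} gives $\sigma_k^2\le2/(J+1)$.

We also have $\sigma_k^2\le\kappa$. Indeed, let $Z=U(h_{\{k\}})$, so that $\E|Z|\to0$. The Efron--Stein inequality \cite[Theorem~3.1]{blm}, \eqref{jack} and Lemma~\ref{degree} give
\[
\Var Z\le\sum_i\E(Z-Z_i)^2\le\frac{n(\kappa+0.4\,\E|Z|)}{(n-1)^2}.
\]

The statistic $D_k$ is a one-sample or multi-sample U-statistic with kernel bounded by one. As $K$ and $M$ are fixed, it differs from its H\'ajek projection by $O(1/N)$ in $L^2$, uniformly over instances \cite[Ch.~12]{vdv}. The projection is an average of $N$ i.i.d.\ uniformly bounded terms. By the Lindeberg theorem, $P(D_k\ge0)\to Q(g_k/\sigma_k)$, where the limit is read as $0$ if $\sigma_k=0$.

If $J\le1$, which is always so when $K=2$, the limiting regret is thus at most $Q(t)$. If $J\ge2$, it is at most $JQ(at)$, where $a^2=\kappa(J+1)/2$. Since $2/3<\kappa\le1$,
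\[
a^2-1\ge(3\kappa-2)(J-1)/2>0.
\]
The function $e^{t^2/2}Q(t)$ is decreasing and $t^2\ge4\ln2/(3\kappa-2)$, so
\[
JQ(at)\le Je^{-(a^2-1)t^2/2}Q(t)\le J2^{1-J}Q(t)\le Q(t).
\]
This proves the upper bound. \hfill$\blacksquare$

\medskip
\textit{Proof of Theorem~\ref{thm5}:}
We spread the jackpot of Example~\ref{jackpot} over $K-2$ arms. Let $M'=(K-2)M$ and $\delta=3\Delta\le1/3$. In this proof, $q$, $q_0$, $\theta$ and $\kappa$ are defined with $M'$ in place of $M$. With independent uniform $\xi_k$ and Bernoulli $B_k$, set
\[
\begin{gathered}
R_1=2+\xi_1,\qquad R_2=6M^2B_2+\xi_2,\\
R_k=4MB_k+\xi_k\quad(k\ge3).
\end{gathered}
\]
Let $P(B_2=0)^M=2/3$. The two instances have $P(B_k=0)=q(\pm\delta)$ for $k\ge3$.

Arm 2 wins exactly when it pays a jackpot, and arm 1 wins exactly when no arm does. Hence $p_2=1/3$, $p_1=1/3\pm\Delta$, and
\[
p_k=\frac{1/3\mp\Delta}{K-2}\le\frac13-\Delta\quad(k\ge3).
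\]
The only arm that is not bad is arm 1 in the first instance and arm 2 in the second.

By \eqref{ybounds}, $q(\delta)-q(-\delta)\le2.5q_0\delta/M'$. By \eqref{thetabound}, $\theta(\delta)-\theta(-\delta)\le4.1\delta/q_0$. The product of these two differences is the sum of the Bernoulli relative entropies in the two directions. So the relative entropy between the two reward laws of any arm is at most $100\Delta^2/M'$.

Lemma~1 of \cite{kcg} states that, for mutually absolutely continuous arm laws $\nu_k^\pm$ and any event $E$ determined at the stopping time,
\[
\sum_k\E_+[T_k]\,\mathrm{KL}(\nu_k^+,\nu_k^-)\ge\kl(P_+(E),P_-(E)),
\]
where $T_k$ is the number of pulls of arm $k$. For $E=\{\hat k=1\}$, the right side is at least $\kl(1-\epsilon,\epsilon)\ge\ln\frac1{2.4\epsilon}$. The left side is at most $(100\Delta^2/M')\,\E_+\sum_kT_k$, and the theorem follows. \hfill$\blacksquare$

\end{document}
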